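# Robust Ranking on Time-Evolving Bipartite Rating Networks with Any Number of Spammers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating networks grow over time. A platform must score each object when it arrives, usually without ever learning whether the score was right. We study this problem when an adaptive adversary builds the network and corrupts any number of users. We assume that honest ratings lie in $[0,1]$ and are independent and unbiased given the past, so the adversary cannot foresee them.

We give a parameter-free, polynomial-time algorithm that keeps a reputation for each pair of users. With probability at least $1-\delta$, at every time $T$, its scores $r_t$ satisfy
$$\sum_{t\le T}(1-2\varepsilon_t)_+^2\,d_t\,(r_t-q_t)^2=O\big(T+|S|+\ln(1/\delta)\big).$$
Here $S$ is the set of spammers, and object $t$ has quality $q_t$ and $d_t$ raters, a fraction $\varepsilon_t$ of whom are in $S$. Each spammer therefore adds only a constant to this bound over its whole lifetime. Objects on which spammers hold a majority get no guarantee, but they do not weaken the guarantee for the other objects. The dependence on $T$ and $|S|$ is optimal in the worst case, even for offline algorithms.

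## 1 Introduction

Shops, streaming services and review sites rank objects by the ratings of their users. Some of these users are spammers, who may collude and who can bias every object they rate. Reputation is meant to prevent repeated damage of this kind: a user who misleads the platform about some objects should lose the power to mislead it about others.

How much harm can a spammer do before a well-designed reputation system stops it? Li, Yu, Huang and Cheng [14] asked for ranking algorithms that have a unique fixed point and resist spam. They proved uniqueness for six algorithms and tested robustness experimentally. They left time-evolving networks as future work.

A theory for such networks faces three difficulties.

1. A score does its harm when it is published, and no ground truth arrives later to reveal who lied.
2. The network is sparse, so the spammers may far outnumber the raters of any one object.
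3. Spammers can *capture* an object by supplying at least half of its raters. On that object the honest raters look like outliers, and a system that discredits them may then fail on objects with a large honest majority.

The last two difficulties do not arise in the usual model of robust mean estimation, where every user rates every object.

We propose the PAIR algorithm, which handles all three when honest ratings are independent and unbiased given the past. It maintains a matrix recording which users are jointly suspected. For each new object, it moves this matrix toward the plausible explanations of the ratings under which the published score would be most wrong. If the score is in fact wrong, the matrix has moved toward the truth. The total distance it can move toward the truth is at most the number of spammers.

Our contributions, all in the model of Section 3, are as follows.

- **A guarantee on every evolving network.** PAIR satisfies the bound in the abstract (Theorem 4.2). There is no condition on degrees, on connectivity, or on the number and placement of spammers. Each update is defined by a system with a unique fixed-point score, and a sufficiently accurate solution takes polynomial time to compute.
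- **A sharper bound for small spam shares.** Suppose the spammer set is fixed in advance and $\varepsilon\le1/12$ is given. On objects with spam share at most $\varepsilon$, an exponential-time algorithm reduces the expected cost per spammer to $O(\varepsilon\ln(1/\varepsilon))$ (Theorem 4.3).
- **Lower bounds.** In the worst case, the first bound is optimal up to a constant and the second up to a factor $O(\ln(1/\varepsilon))$ (Theorem 5.1).

Section 2 reviews earlier work. Section 3 gives the model and the algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

**Ranking algorithms on bipartite graphs:** Iterative schemes weight each user by the distance between the user's ratings and the current scores [13, 5, 14]. Their theory concerns convergence and does not bound the error caused by colluders. Allouah et al. [1] bound each voter's influence on each score in sparse voting. We bound the total effect of a user over all objects.

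**Reputation systems:** The influence limiter of Resnick and Sami [15] bounds the damage per fake identity, but it needs trusted feedback on its predictions. Christiano's protocol [4] uses the payoffs of past interactions, and its cost per user grows with the number of interactions. Steinhardt, Valiant and Charikar [17] tolerate a dishonest majority with the help of some trusted ratings. Our algorithms receive no feedback and no trusted ratings.

**Robust mean estimation:** Efficient high-dimensional estimators for complete, static data began with [6, 12]. Two extensions are closest to this paper.

Hu and Reingold [9] allow missing entries. Their algorithm is offline, and the *total* number of corrupted users must be less than a constant fraction of the number of raters of every object.

Kane, Diakonikolas, Xiao and Liu [10] introduced the online problem for complete networks with a small constant spam share $\varepsilon$. Their efficient algorithm has error $O(\sqrt\varepsilon\log T)$ under bounded covariance. For product distributions they remove the logarithm with an inefficient algorithm that uses exponentially many users.

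On a complete network with $n$ users, our bound gives error $O(\sqrt{T/n+\varepsilon})$ for every fixed $\varepsilon<1/2$. Its main content, however, concerns sparse and partly captured networks, which neither paper covers. Their results are stronger in other respects: they allow unbounded ratings, correlation among a user's ratings, and an adversary who sees all clean data in advance.

**Techniques:** Christiano [3] used log-determinant regularization for online learning over semidefinite relaxations. Comparing two relaxed solutions on the samples that both trust is standard in sum-of-squares estimation [8, 11]. Our block update is a Gaussian proportional fitting step [16]. We also use Talagrand's inequality [18], a PAC-Bayesian change of measure [2], and exponential weights [19]. The new ingredients are an update driven by disagreement among explanations, and Lemma 4.3, which pays for that disagreement even when an object may be captured.

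## 3 Robust Ranking on Time-Evolving Networks

Let $U$ be a set of $n$ users. Objects $t=1,2,\dots$ arrive as follows.

1. An adversary who knows the whole past chooses a nonempty set of raters $I_t\subseteq U$ and a quality $q_t\in[0,1]$. For each rater it also chooses a distribution on $[0,1]$ with mean $q_t$.
2. Clean ratings $R^\circ_{it}$, $i\in I_t$, are drawn independently from these distributions.
3. The adversary sees them and replaces any of them by values in $[0,1]$.
4. The algorithm sees $I_t$ and the resulting ratings $R_{it}$, and publishes an irrevocable score $r_t$.

A *spammer set* at time $T$ is any set $S$ containing every user who has had a rating replaced by then. Table 1 lists the notation.

Table 1: Notations.

| Symbol | Description |
|---|---|
| $d_t$ | number of raters of object $t$ |
| $\varepsilon_t$ | spam share: the fraction of $I_t$ that lies in $S$ |
| $\gamma_t$ | honest margin, $\max(1-2\varepsilon_t,0)$ |
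| $\xi_t$ | clean noise vector $(R^\circ_{it}-q_t)_{i\in I_t}$ |
| $P_I$ | principal submatrix of $P$ on the index set $I$ |
| $\langle P,Q\rangle$ | $\operatorname{tr}(PQ)$, for symmetric matrices |

We measure the error on object $t$ by $d_t(r_t-q_t)^2$. Without spam, the arithmetic average has expected error at most $1/4$ per object.

For example, suppose that every object has $d$ raters, every user rates $k$ objects, and every spam share is at most $1/3$. Then $|S|\le Td/k$, and our bound gives an average squared error of $O(1/d+1/k)$. This tends to zero as $d$ and $k$ grow, although a third of all ratings may be fake.

### 3.1 The Problems of the Existing Solutions

In all six algorithms of [14], every reputation is at least $1-\lambda$, where $\lambda<1$ is the decay constant. Let all qualities be $0$, and let a share $\varepsilon$ of each object's raters give rating $1$. Every score is then at least $(1-\lambda)\varepsilon$, so the total error is at least $(1-\lambda)^2\varepsilon^2\sum_t d_t$. A fixed group of spammers does the same harm to each new object forever.

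Penalizing disagreement more heavily creates another risk. On a captured object it is the honest users who disagree with the majority. The algorithm must allow for this without knowing which objects are captured.

### 3.2 Our Solutions

For positive definite matrices of order $k$, define the log-determinant divergence
$$D(P\|Q)=\langle Q^{-1},P\rangle-\ln\det(Q^{-1}P)-k.$$

**The PAIR algorithm:** The state is a positive definite $n\times n$ matrix $A_t$, with $A_0=\mathrm{Id}$. It serves as a guess of $\mathrm{Id}+\mathbf 1_S\mathbf 1_S^{\top}$. For the current object write $I=I_t$, $d=d_t$ and $x_i=R_{it}$, and let $\bar x$ be the average rating.

*Step 1: read the reputations.* Let $A=(A_{t-1})_I$. Put $G=(A^{-1}+\mu\,\mathrm{Id})^{-1}$, where $\mu\ge0$ satisfies
$$\operatorname{tr}G\le2d,\qquad \mu(2d-\operatorname{tr}G)\le1/384. \tag{3.1}$$
The least $\mu$ satisfying the first condition also satisfies the second, and bisection on $[0,1/2]$ finds an admissible value. Let $\hat G=G+\mathbf 1\mathbf 1^\top$. This step does not use the new ratings.

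*Step 2: score the object.* A *type* $\tau=(\gamma_\tau,q_\tau)$ proposes a margin $\gamma_\tau\in\{1/d,2/d,\dots,1\}$ and a quality $q_\tau\in\{0,1/d,\dots,1\}$. One more type, the *null type* $\bot$, proposes that the object is captured. We set $\gamma_\bot=q_\bot=0$.

An *explanation* $Z$ assigns Euclidean vectors $v^\tau$ and $(s_i^\tau)_{i\in I}$ to each type, and further vectors $(y_i^\tau)_{i\in I}$ to each non-null type. With $p_\tau=\|v^\tau\|^2$, we require
$$\sum_\tau p_\tau=1,\qquad \langle s_i^\tau,v^\tau\rangle=\|s_i^\tau\|^2, \tag{3.2}$$
and, for $\tau\ne\bot$,
$$\sum_i\|s_i^\tau\|^2\le\frac{1-\gamma_\tau}{2}\,d\,p_\tau,\qquad \sum_{i,k}\hat G_{ik}\langle y_i^\tau,y_k^\tau\rangle\le6d\,p_\tau. \tag{3.3}$$
Define
$$h_i^\tau=v^\tau-s_i^\tau,\qquad w_i^\tau=(x_i-q_\tau)h_i^\tau-y_i^\tau\quad(\tau\neq\bot),$$
$$X(Z)_{ik}=\sum_\tau\langle s_i^\tau,s_k^\tau\rangle,\qquad E(Z)=\sum_{\tau\ne\bot}\sum_i\|w_i^\tau\|^2 .$$

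The vectors $s_i$ and $h_i$ relax the indicators of "spammer" and "honest". The residuals of the trusted raters split into a part $y$, which is as weakly aligned with the reputation matrix as fresh noise would be, and a remainder $w$, which is penalized.

We identify $Z$ with its list of Gram matrices, one per type. The explanations then form a compact convex set $\mathcal Z$, and $p_\tau$, $X$ and $E$ are linear in $Z$. By (3.2) and Cauchy–Schwarz, $\|s_i^\tau\|^2\le p_\tau$. Hence $X\succeq0$ and $\operatorname{tr}X\le d$. Let
$$L(Z,r)=384\,D(\mathrm{Id}+X(Z)\|G)+16E(Z)-(r-\bar x)^2-d\sum_\tau p_\tau\gamma_\tau^2(q_\tau-r)^2 .$$
The explanation and the score are coupled by the system
$$\begin{cases}Z\in\arg\min_{Z'\in\mathcal Z}L(Z',r),\\[4pt] r=\rho(Z):=\dfrac{\bar x+d\sum_\tau p_\tau\gamma_\tau^2q_\tau}{1+d\sum_\tau p_\tau\gamma_\tau^2}.\end{cases} \tag{3.4}$$
The algorithm finds $Z\in\mathcal Z$ that minimizes $F(Z)=L(Z,\rho(Z))$ to within $1/(2000d^2)$. It publishes $r_t=\rho(Z)\in[0,1]$.

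*Step 3: update the reputations.* Let $B=\mathrm{Id}+X(Z)$. Obtain $A_t^{-1}$ by adding $B^{-1}-A^{-1}$ to the $I\times I$ block of $A_{t-1}^{-1}$.

**The SUBSET algorithm:** This algorithm takes a parameter $\varepsilon\in(0,1/12]$ and keeps a weight for every set $H\subseteq U$. The initial weight of $H$ is its probability when each user is left out independently with probability $\varepsilon$.

Call $H$ *active* if $|H\cap I|\ge(1-3\varepsilon)d$, and let $\bar x(H)$ be the average rating in $H\cap I$. Let $\nu$ be the distribution on active sets proportional to the current weights. With $\beta=d/(8\varepsilon)$, put
$$a(H)=\mathbb E_{H'\sim\nu}\exp\!\big(\beta(\bar x(H)-\bar x(H\cap H'))^2\big).$$
Publish a score $r$ such that
$$\mathbb E_{H\sim\nu}\,\frac{\exp(\beta(\bar x(H)-r)^2/4)}{a(H)}\le1. \tag{3.5}$$
Lemma 4.5 shows that one exists. Multiply the weight of each active $H$ by the ratio inside this expectation, and leave the other weights unchanged.

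## 4 Analysis of the Proposed Algorithms

**Fixed point of the PAIR algorithm:** We first show that (3.4) determines the score and the new reputations.

**THEOREM 4.1.** *The function $F$ is convex. The solutions of (3.4) are exactly the pairs $(Z,\rho(Z))$ with $Z$ minimizing $F$. Solutions exist, and all of them have the same $r$ and the same $X(Z)$.*

*Proof.* The function $L$ is convex in $Z$ and strictly concave in $r$, and $\rho(Z)$ maximizes $L(Z,\cdot)$. So $F=\max_rL(\cdot,r)$ is convex, and $\nabla F(Z)=\nabla_ZL(Z,\rho(Z))$. The first-order conditions show that $Z$ minimizes $F$ exactly when it minimizes $L(\cdot,\rho(Z))$. A minimizer exists by compactness.

For two solutions $(Z,r)$ and $(Z',r')$,
$$L(Z,r)\le L(Z',r)\le L(Z',r')\le L(Z,r')\le L(Z,r).$$
Equality holds throughout, so $r=r'$ by strict concavity. Finally, $L(\cdot,r)$ is a strictly convex function of $X$ plus an affine function of $Z$, so $X(Z)=X(Z')$. □

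The rest of the analysis needs only approximate optimality.

**LEMMA 4.1.** *The computed pair $(Z,r_t)$ satisfies $\langle\nabla_ZL(Z,r_t),Z^*-Z\rangle\ge-1$ for all $Z^*\in\mathcal Z$.*

*Proof.* Consider $F$ on the segment from $Z$ to $Z^*$, parametrized by $[0,1]$. Since $\mathrm{Id}+X\succeq\mathrm{Id}$, the divergence term has second derivative at most $384\|X(Z^*)-X(Z)\|_F^2\le768d^2$.

Write $\rho=b/a$ for the fraction in (3.4). The remaining terms of $F$ equal $b^2/a$ plus an affine function, and $(b^2/a)''=2(b'-\rho a')^2/a\le8d^2$. Thus $F''\le776d^2$.

If the initial slope were below $-1$, a step of length $1/(776d^2)$ would lower $F$ by at least $1/(1552d^2)$. This contradicts the accuracy of $Z$. □

**Robustness of the PAIR algorithm:** For a set $S$, define the potential
$$\Phi_t=D(P\|A_t),\qquad P=\mathrm{Id}+\mathbf 1_S\mathbf 1_S^\top .$$
Initially $\Phi_0=|S|-\ln(1+|S|)\le|S|$. We need three lemmas. The first collects properties of the divergence.

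**LEMMA 4.2.** *Parts (a) and (b) hold for all positive definite $B,G,Q$ of the same order, and part (c) for the matrices of the algorithm.*

*(a) $D(B\|G)\ge0$ and $B\preceq2(D(B\|G)+1)\,G$.*

*(b) $D(Q\|G)-D(Q\|B)-D(B\|G)=\langle G^{-1}-B^{-1},Q-B\rangle$.*

*(c) $A_t$ is positive definite, and $\Phi_{t-1}-\Phi_t\ge D(P_I\|G)-D(P_I\|B)-1/384$.*

*Proof.* The divergence $D(B\|G)$ is the sum of $\lambda-1-\ln\lambda$ over the eigenvalues $\lambda$ of $G^{-1}B$. Each term is at least $\max(0,\lambda/2-1)$, which gives (a). Part (b) follows by expanding the definition.

For (c), the Schur complement of $A_{t-1}^{-1}$ onto $I$ is $A^{-1}$. Step 3 replaces it by $B^{-1}$ and leaves the other blocks unchanged. Hence $A_t\succ0$ and $\det A_t/\det A_{t-1}=\det B/\det A$. Therefore
$$\Phi_{t-1}-\Phi_t=\langle A^{-1}-B^{-1},P_I\rangle+\ln\frac{\det A}{\det B}=D(P_I\|A)-D(P_I\|B).$$
Using $\operatorname{tr}P_I\le2d$, the inequality $\ln(1+z)\ge z/(1+z)$, and (3.1),
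$$D(P_I\|A)-D(P_I\|G)=-\mu\operatorname{tr}P_I+\ln\det(\mathrm{Id}+\mu A)\ge-2\mu d+\mu\operatorname{tr}G\ge-\tfrac1{384}.\qquad\square$$

The second lemma is the central one. The types in an explanation can disagree substantially about the quality only if the explanation moves the reputations or pays a penalty. This remains true when almost all of the mass is on the null type.

**LEMMA 4.3.** *Every $Z\in\mathcal Z$ satisfies*
$$V:=\min_r\,d\sum_\tau p_\tau\gamma_\tau^2(q_\tau-r)^2\le384\big(D(\mathrm{Id}+X\|G)+1\big)+16E(Z).$$
*Consequently $F(Z)\ge-385$.*

*Proof.* Write $D=D(\mathrm{Id}+X\|G)$ and $\omega=\sum_\tau p_\tau\gamma_\tau^2$. If $\omega=0$, then $V=0$, so assume $\omega>0$. Below, $\tau$ and $\sigma$ range over non-null types of positive mass. Let $M^\tau$, $Y^\tau$ and $W^\tau$ be the Gram matrices of $(h_i^\tau)_i$, $(y_i^\tau)_i$ and $(w_i^\tau)_i$.

*Any two types trust many common raters.* Put $c_i^\tau=1-\|s_i^\tau\|^2/p_\tau\in[0,1]$. By (3.2),
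$$\langle h_i^\tau,v^\tau\rangle=\|h_i^\tau\|^2=p_\tau c_i^\tau .$$
By (3.3), $\sum_ic_i^\tau\ge(1+\gamma_\tau)d/2$. Since $cc'\ge c+c'-1$ on $[0,1]^2$, we get $\sum_ic_i^\tau c_i^\sigma\ge(\gamma_\tau+\gamma_\sigma)d/2$. Taking the inner product with $v^\tau\otimes v^\sigma$ and applying Cauchy–Schwarz gives
$$\Big\|\sum_ih_i^\tau\otimes h_i^\sigma\Big\|^2\ge p_\tau p_\sigma(\gamma_\tau+\gamma_\sigma)^2d^2/4. \tag{4.1}$$

*Disagreement appears in the residuals.* Let $z_i^\tau=(x_i-q_\tau)h_i^\tau=y_i^\tau+w_i^\tau$. The ratings cancel in the identity
$$(q_\sigma-q_\tau)\sum_ih_i^\tau\otimes h_i^\sigma=\sum_iz_i^\tau\otimes h_i^\sigma-\sum_ih_i^\tau\otimes z_i^\sigma .$$
Put $b_{\tau\sigma}=\|\sum_iz_i^\tau\otimes h_i^\sigma\|^2$. The identity and (4.1) give
$$p_\tau p_\sigma(\gamma_\tau+\gamma_\sigma)^2(q_\tau-q_\sigma)^2\le8(b_{\tau\sigma}+b_{\sigma\tau})/d^2. \tag{4.2}$$
Since $\operatorname{tr}M^\sigma\le dp_\sigma$, we also have
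$$b_{\tau\sigma}\le2\langle Y^\tau,M^\sigma\rangle+2\langle W^\tau,M^\sigma\rangle\le2\langle Y^\tau,M^\sigma\rangle+2dp_\sigma\operatorname{tr}W^\tau. \tag{4.3}$$

*Summing over pairs.* Let $m_{\tau\sigma}=\gamma_\tau^2\gamma_\sigma^2/(\gamma_\tau+\gamma_\sigma)^2$. The pairwise formula for a weighted variance and (4.2) yield
$$V=\frac d{2\omega}\sum_{\tau,\sigma}p_\tau p_\sigma\gamma_\tau^2\gamma_\sigma^2(q_\tau-q_\sigma)^2\le\frac8{\omega d}\sum_{\tau,\sigma}m_{\tau\sigma}b_{\tau\sigma}.$$
Both terms on the right of (4.3) are nonnegative. Use $m_{\tau\sigma}\le\gamma_\tau^2$ for the first and $m_{\tau\sigma}\le\gamma_\sigma^2$ for the second. This gives
$$V\le\frac{16}{\omega d}\Big\langle\sum_\tau\gamma_\tau^2Y^\tau,\ \sum_\sigma M^\sigma\Big\rangle+16E(Z). \tag{4.4}$$
For every real vector $\alpha$,
$$\Big\|\sum_i\alpha_ih_i^\sigma\Big\|^2\le2p_\sigma\Big(\sum_i\alpha_i\Big)^2+2\Big\|\sum_i\alpha_is_i^\sigma\Big\|^2 .$$
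Together with Lemma 4.2(a), this shows
$$\sum_\sigma M^\sigma\preceq2\,\mathbf 1\mathbf 1^\top+2X\preceq4(D+1)\hat G.$$
By (3.3), $\langle\sum_\tau\gamma_\tau^2Y^\tau,\hat G\rangle\le6d\omega$. The first term of (4.4) is therefore at most $384(D+1)$, which proves the bound on $V$.

The minimum defining $V$ is attained at some $r\in[0,1]$. For that $r$,
$$F(Z)\ge L(Z,r)\ge384D+16E(Z)-1-V\ge-385.\qquad\square$$

The third lemma shows that the true explanation pays a small penalty. We use the following consequence of Talagrand's convex distance inequality [18, Theorem 4.1.1]. If $\xi$ has independent coordinates, each confined to an interval of length one, and $C$ is a closed convex set with $\Pr[\xi\in C]>0$, then
$$\mathbb E\exp\big(\operatorname{dist}(\xi,C)^2/4\big)\le1/\Pr[\xi\in C]. \tag{4.5}$$

Let $\hat G_t$ be the matrix $\hat G$ for object $t$, and let $K_t=\{y\in\mathbb R^{I_t}:y^\top\hat G_ty\le6d_t\}$. Let $\xi_t^S$ be $\xi_t$ with its coordinates in $S$ set to zero.

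**LEMMA 4.4.** *With probability at least $1-\delta$, for all $T$ and all $S\subseteq U$,*
$$\sum_{t\le T}\operatorname{dist}(\xi_t^S,K_t)^2\le16\big((T+|S|)\ln2+\ln(1/\delta)\big).$$

*Proof.* Fix $g\in\{0,1\}^U$, and write $g\xi_t$ for the coordinatewise product on $I_t$. Condition on everything that precedes the draw of the clean ratings of object $t$. This fixes $K_t$.

The coordinates of $\xi_t$ are independent and centered, with variance at most $1/4$. Hence
$$\mathbb E\,(g\xi_t)^\top\hat G_t(g\xi_t)\le\tfrac14\operatorname{tr}\hat G_t\le\tfrac34d_t .$$
By Markov's inequality, $g\xi_t\in\frac12K_t$ with probability at least $1/2$. Apply (4.5) to $C=\{\xi:g\xi\in\frac12K_t\}$. Multiplication by $g$ does not increase distances, so
$$\mathbb E\exp\big(\operatorname{dist}(g\xi_t,\tfrac12K_t)^2/4\big)\le2 .$$
It follows that
$$N_T=2^{-n-T}\sum_{g\in\{0,1\}^U}\exp\Big(\frac14\sum_{t\le T}\operatorname{dist}(g\xi_t,\tfrac12K_t)^2\Big)$$
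is a nonnegative supermartingale with $N_0=1$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $N_T\le1/\delta$ for all $T$.

On this event take any $S$, and keep only the $2^{n-|S|}$ vectors $g$ that vanish on $S$. The average of $g\xi_t$ over these vectors is $\xi_t^S/2$. Squared distance to a convex set is convex, so Jensen's inequality gives
$$\frac1\delta\ge2^{-|S|-T}\exp\Big(\frac1{16}\sum_{t\le T}\operatorname{dist}(\xi_t^S,K_t)^2\Big).\qquad\square$$

With these lemmas we prove the main theorem.

**THEOREM 4.2.** *In the model of Section 3, for every adversary and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $T$ and every spammer set $S$ at time $T$, the PAIR algorithm satisfies*
$$\sum_{t\le T}\gamma_t^2\,d_t\,(r_t-q_t)^2\le800\big(T+|S|+\ln(1/\delta)\big).$$

*Proof.* Work on the event of Lemma 4.4. Fix $T$, $S$ and an object $t\le T$. Let $\tilde q$ be a multiple of $1/d$ nearest to $q_t$.

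We build the true explanation $Z^*$ from scalars. It uses the single type $(\gamma_t,\tilde q)$ if $\gamma_t>0$, and the null type otherwise. For this type set $v=1$, and set $s_i=1$ for $i\in S$ and $s_i=0$ otherwise. In the non-null case, let $y$ be the point of $K_t$ nearest to $\xi_t^S$. All other vectors are zero.

Conditions (3.2) and (3.3) hold, and $\mathrm{Id}+X(Z^*)=P_I$. Users outside $S$ gave clean ratings, so in the non-null case $w=\xi_t^S-y+(q_t-\tilde q)h$. In both cases,
$$E(Z^*)\le2\operatorname{dist}(\xi_t^S,K_t)^2+\tfrac12. \tag{4.6}$$

Let $Z$ be the computed explanation, and define the linear function
$$\ell(Z')=16E(Z')-d\sum_\tau p_\tau(Z')\,\gamma_\tau^2(q_\tau-r_t)^2 .$$
Lemma 4.1 states that
$$384\langle G^{-1}-B^{-1},P_I-B\rangle+\ell(Z^*)-\ell(Z)\ge-1 .$$
By Lemma 4.2(b) and Lemma 4.3,
$$384\big(D(P_I\|G)-D(P_I\|B)\big)+\ell(Z^*)\ge384D(B\|G)+\ell(Z)-1\ge F(Z)-1\ge-386 .$$

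We have $\ell(Z^*)=16E(Z^*)-\gamma_t^2d(\tilde q-r_t)^2$. Also $d(q_t-r_t)^2\le d(\tilde q-r_t)^2+1$, because $|q_t-\tilde q|\le1/(2d)$. Lemma 4.2(c) and (4.6) now give
$$\gamma_t^2d_t(r_t-q_t)^2\le384(\Phi_{t-1}-\Phi_t)+32\operatorname{dist}(\xi_t^S,K_t)^2+396. \tag{4.7}$$
Sum over $t\le T$, and use $\Phi_0\le|S|$, $\Phi_T\ge0$ and Lemma 4.4. The total is at most
$$384|S|+396T+512\big((T+|S|)\ln2+\ln(1/\delta)\big)\le800\big(T+|S|+\ln(1/\delta)\big).\qquad\square$$

For a captured object $E(Z^*)=0$, so the same argument shows that the potential rises by at most an absolute constant, whatever the ratings are. This is why captured objects do not weaken the guarantee for the others.

**COROLLARY 4.1.** *Let $\Lambda$ be the right side of the bound in Theorem 4.2, and let $d,\gamma,\Delta>0$. On the event of that theorem, consider the objects $t\le T$ with $d_t\ge d$ and $\gamma_t\ge\gamma$. After removing at most $4\Lambda/(\gamma^2d\Delta^2)$ of them, every pair whose qualities differ by at least $\Delta$ is ranked correctly.*

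*Proof.* Remove the objects with $|r_t-q_t|\ge\Delta/2$. Each contributes at least $\gamma^2d\Delta^2/4$ to the sum. □

**Complexity of the PAIR algorithm:** We count arithmetic operations on real numbers. Since $B^{-1}\preceq\mathrm{Id}$, Step 3 gives $A_t^{-1}\preceq(t+1)\mathrm{Id}$ by induction. The eigenvalues of $G$ at time $t$ therefore lie in $[1/(t+1),2d]$.

Step 2 is thus a convex program with polynomially bounded data, over $O(d^2)$ semidefinite blocks of order at most $2d+1$. Delete the vectors $s_i^\tau$ with $\gamma_\tau=1$, which must vanish. The feasible set then has polynomial diameter and contains a relative ball of inverse-polynomial radius. For its center, take equal masses $p_\tau$, $\|s_i^\tau\|^2=p_\tau/(4d)$ and $\|y_i^\tau\|^2=p_\tau$, with $y_i^\tau\perp v^\tau$ and with the components orthogonal to $v^\tau$ mutually orthogonal.

The ellipsoid method [7] reaches the required accuracy in time polynomial in $d$ and $t$. Step 3 has rank at most $d$ and costs $O(n^2d)$ operations. The state occupies $O(n^2)$ space, and past ratings are not stored.

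**Robustness of the SUBSET algorithm:** We first check that the algorithm is well defined.

**LEMMA 4.5.** *There is an active set $H'$ such that $r=\bar x(H')$ satisfies (3.5).*

*Proof.* Draw $H$ and $H'$ independently from $\nu$. Put $e=\bar x(H)-\bar x(H\cap H')$ and $e'=\bar x(H')-\bar x(H\cap H')$. By convexity,
$$\exp\big(\beta(e-e')^2/4\big)\le\tfrac12\exp(\beta e^2)+\tfrac12\exp(\beta e'^2).$$
Divide by $a(H)a(H')$ and take expectations. By symmetry and the definition of $a$,
$$\mathbb E_{H'}\left[\frac1{a(H')}\,\mathbb E_H\frac{\exp\big(\beta(\bar x(H)-\bar x(H'))^2/4\big)}{a(H)}\right]\le\mathbb E_{H'}\frac1{a(H')} .$$
So the inner expectation is at most $1$ for some $H'$. □

**THEOREM 4.3.** *In the model of Section 3, let $0<\varepsilon\le1/12$, and suppose that only the ratings of a set $S$ fixed in advance are replaced. For every $T$, the SUBSET algorithm satisfies*
$$\mathbb E\sum_{t\le T:\ \varepsilon_t\le\varepsilon}d_t(r_t-q_t)^2\le6T+128\,\varepsilon\ln(1/\varepsilon)\,|S| .$$

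*Proof.* Let $\pi$ be the initial distribution conditioned on $H\cap S=\emptyset$, an event of probability $\varepsilon^{|S|}$. Let $\chi_t(H)$ indicate that $H$ is active at time $t$. By (3.5), the total weight never exceeds $1$. Restricting to sets disjoint from $S$ and applying Jensen's inequality gives
$$\mathbb E_{H\sim\pi}\sum_{t\le T}\chi_t(H)\Big(\frac{d_t(\bar x_t(H)-r_t)^2}{32\varepsilon}-\ln a_t(H)\Big)\le|S|\ln(1/\varepsilon). \tag{4.8}$$

Take active sets $H$ and $H'$ with $H\cap S=\emptyset$. The difference $e=\bar x(H)-\bar x(H\cap H')$ is a linear form in $\xi_t$. Its squared coefficients sum to
$$\frac1{|H\cap H'\cap I|}-\frac1{|H\cap I|}\le\frac{3\varepsilon}{(1-3\varepsilon)(1-6\varepsilon)d}\le\frac{8\varepsilon}d .$$
By Hoeffding's lemma, $e$ is sub-Gaussian with variance proxy $2\varepsilon/d$. Hence $\mathbb E\exp(\beta e^2)\le(1-4\beta\varepsilon/d)^{-1/2}=\sqrt2$. The distribution $\nu$ is fixed before the ratings are drawn, so the conditional expectation of $\ln a_t(H)$ is at most $\frac12\ln2$. Now (4.8) gives
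$$\mathbb E\,\mathbb E_\pi\sum_{t\le T}\chi_t\,d_t(\bar x_t(H)-r_t)^2\le32\varepsilon\ln(1/\varepsilon)|S|+T .$$

An active set contains at least $3d_t/4$ raters, so $\mathbb E\,\mathbb E_\pi\,\chi_t\,d_t(\bar x_t(H)-q_t)^2\le1/3$. If $\varepsilon_t\le\varepsilon$, Markov's inequality shows that $H\sim\pi$ is active with probability at least $1/2$. For such $t$,
$$d_t(r_t-q_t)^2\le4\,\mathbb E_\pi\,\chi_t\,d_t\big[(\bar x_t(H)-r_t)^2+(\bar x_t(H)-q_t)^2\big].$$
Summing and taking expectations proves the theorem. □

## 5 Lower Bounds

Standard arguments show that the two upper bounds are tight or nearly tight.

**THEOREM 5.1.** *Consider the complete network with $d$ users and $T\ge1$ objects. Let $1\le f\le d/4$ be an integer and let $\varepsilon=f/d$. For every algorithm, online or offline, there is an instance with a fixed set of at most $f$ spammers on which*
$$\mathbb E\sum_{t\le T}d\,(r_t-q_t)^2\ge\max(T/18,\ \varepsilon f/32).$$

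*Proof.* For the first term use no spam, independent uniform qualities, and Bernoulli ratings. The expected posterior variance of each quality is $1/(6(d+2))\ge1/(18d)$.

For the second term give every object except the first quality $0$, and compare two cases. In the first case, $q_1=\varepsilon/2$, the ratings are Bernoulli, and there is no spam. In the second case, $q_1=0$. The adversary draws in advance a rating vector from the first case, and plants it if it contains at most $f$ ones.

By Markov's inequality, the two distributions of observations have a common part of mass at least $1/2$. Since $r^2+(r-\varepsilon/2)^2\ge\varepsilon^2/8$ for every $r$, one of the cases has expected squared error at least $\varepsilon^2/32$. Multiplying by $d$ gives $\varepsilon f/32$. For both terms, averaging lets us fix the adversary's random choices. □

With $d=4f$, every margin is at least $1/2$. The order $T+|S|$ in Theorem 4.2 is therefore optimal in the worst case. Theorem 4.3 is optimal up to a factor $O(\ln(1/\varepsilon))$.

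Captured objects must be exempt from the guarantee. Suppose that half of the $d$ users always rate $0$ and the other half always rate $1$. Either half could be the honest one. In one of these two cases the unweighted error is at least $dT/4$, while $T+|S|=T+d/2$.

## 6 Conclusion

When honest ratings are independent and unbiased given the past, a reputation system can limit each spammer to a constant amount of margin-weighted error over its lifetime. This holds on every evolving network and without feedback, however many objects the spammers capture.

The PAIR algorithm runs in polynomial time, but it is far from the linear time of [14]. Its constants are not optimized, and we have not tested it on data. Three questions remain open:

- Can the bound of Theorem 4.2 be reached in nearly linear time?
- Does it hold on a fixed network against spammers who foresee the honest ratings?
- Can the logarithm in Theorem 4.3 be removed?
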